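# DP-Drift: Black-Box Discovery of Low-Probability Differential Privacy Violations using Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We present DP-Drift, a black-box method for refuting ε-differential privacy of algorithms on real vectors, with neighbors defined by any norm.**

It rests on two ideas: (i) choosing the second input *after* seeing the output, so that no probability needs to be estimated, and (ii) learning this choice by boosting least-squares regressors.

DP-Drift is sound whatever the regressors do. We prove that with good regressors it is also complete up to a factor of three. Fix a Gaussian input distribution, parameters ε, γ, ω ∈ (0,1], and an algorithm with countable output space. Assume that polynomially many regression problems are solved to inverse-polynomial excess loss. Then DP-Drift refutes ε-differential privacy with high probability, unless the algorithm is within average total variation distance γ of a (3ε+ω)-differentially private one. After training, this takes O(1/(γω²)) runs, regardless of the dimension and the number of outputs. Conversely, every auditor using the same input distribution needs Ω(1/γ) runs to tell apart two algorithms within distance γ.

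Tests on a fixed pair of inputs admit no such guarantee. On noisy prefix sums of length d, they need exp(Ω(d)) runs to certify any constant fraction of the privacy parameter, whereas idea (i) certifies almost all of it in one run.

***Index Terms*—differential privacy; black-box auditing; boosting; log-Sobolev inequalities**

## I. Introduction

A randomized algorithm $M$ is $\epsilon$-differentially private ($\epsilon$-DP) [1] if no *witness* $(a,a',\mathcal S)$, consisting of two neighboring inputs and a set of outputs, has *power*

$$\mathcal E(a,a',\mathcal S):=\ln\Pr[M(a)\in\mathcal S]-\ln\Pr[M(a')\in\mathcal S]$$

above $\epsilon$. A black-box auditor tries to refute such a claim by running $M$.

**Auditing with Classifiers.** DP-Sniper, by Bichsel, Steffen, Bogunovic, and Vechev [2], reduces the search for $\mathcal S$ to classification. Its optimality theorem has three restrictions. The inputs $(a,a')$ are given, the classifier is perfect, and probabilities below a constant $c$ are disregarded.

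**Key Challenge: Small Probabilities.** The last restriction looks unavoidable, since events that never occur in the sample cannot be counted. It is also costly. For the $\ell_\infty$ neighborhood used by most benchmarks in [2], *every* powerful witness may have probability exponentially small in the input length. This leaves a basic question open: which violations are visible to a black-box auditor at all, and does machine learning suffice to find them?

**This Work.** We answer this question up to a factor of three, for norm neighborhoods and Gaussian input distributions. There is one obvious obstacle. If changing $M$ on much less than a $1/N$ fraction of its runs makes it private, then $N$ runs reveal nothing. We show that, given accurate regression, this is essentially the only obstacle. The probabilities of individual witnesses play no role.

**Key Insight.** We draw a random input $A$, observe $B=M(A)$, and only then move $A$ to a nearby input $A'$. Suppose that this move expands volume by a factor $e^s$. The posterior distribution given $B$ has total mass one, so it must typically be thinner by a factor of about $e^{s}$ or more at $A'$. This certifies a likelihood ratio for the single output $B$, however unlikely $B$ is.

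**Main Contributions.**

- A sound test that selects witnesses after seeing the output, and a method for training it by regression (§III).
- A proof that, with accurate regressors and for $\epsilon\le1$, this test is competitive with every auditor that uses the same Gaussian input distribution (Thm. 2 and Cor. 1).
- A dimension-free log-Sobolev inequality that bounds the distance to the nearest log-Lipschitz density, for every norm (Thm. 3).
- An exponential separation from tests on a fixed input pair (§V).

**Scope.** Our results are theoretical, and the polynomials involved have high degree. The runs needed for training depend on the learner and are counted separately, as in [2]. Closeness to a private algorithm is measured on average over inputs, so passing the audit does not prove that $M$ itself is private.

## II. Problem Statement

We consider algorithms $M\colon\mathbb R^d\to\mathbb B$ with countable $\mathbb B$, and write $m_b(a)=\Pr[M(a)=b]$. Inputs are neighbors if $\|a-a'\|\le1$, for a fixed norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. We assume no continuity of $m_b$.

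**Example 1.** Fix $\epsilon_0\in(0,1]$. Algorithm $M_d$ computes $b_i=\lfloor a_i+\mathrm{lap}(0,d/\epsilon_0)\rfloor$ with independent noise for $i=1,\dots,d$, and returns all prefix sums of $b$. It is $\epsilon_0$-DP for the $\ell_\infty$ norm, and is a version of the PrefixSum benchmark in [2].

### A. Invisible Violations

An algorithm that misbehaves on one secret input cannot be caught. We therefore fix a nondegenerate Gaussian input distribution $\pi$, whose mean and covariance the auditor may choose freely. Let

$$\operatorname{dist}(M,M'):=\mathbb E_{a\sim\pi}\,\mathrm{TV}\big(M(a),M'(a)\big).$$

We call $M$ *$\gamma$-far from $\epsilon$-DP* if $\operatorname{dist}(M,M')>\gamma$ for every $\epsilon$-DP algorithm $M'$. Here $M'$ must be private on all inputs and all events.

A *$\pi$-auditor* is a procedure whose queries each have marginal distribution $\pi$. Its queries may be dependent. It may be tailored to $M$ and use unlimited computation.

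**Lemma 1** (Limit of Auditing)**.** The probabilities with which a $\pi$-auditor making $N$ runs rejects $M$ and $M'$ differ by at most $N\operatorname{dist}(M,M')$.

*Proof.* Couple the two executions optimally until they first disagree. Each run causes the first disagreement with probability at most $\operatorname{dist}(M,M')$. □

**Goal.** We want one generic auditor that rejects every algorithm that is $\gamma$-far from private, using about $1/\gamma$ runs after training.

### B. Relocations

**Definition 1** (Relocation)**.** A *relocation* is a randomized map from $(a,b)$ to an input $a'$ and a *score* $s\in\mathbb R$ such that, for every fixed $b$ and every function $f\ge0$,

$$\mathbb E_{a\sim\pi}\big[e^{s}f(a')\big]\le\int f\,d\pi. \tag{1}$$

Eq. (1) does not mention $M$, so it can be ensured by construction.

**Example 2.** For each $b$, let $a\mapsto a'$ be a bi-Lipschitz bijection with absolute Jacobian determinant $J(a)$. By a change of variables, $s=\ln J(a)+\ln\frac{\pi(a')}{\pi(a)}$ satisfies Eq. (1).

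**Technicalities.** All functions are measurable, arithmetic is exact, and $\ln0-\ln0:=0$. We write $\pi$ also for its density, and $[\cdot]$ for indicators. In §III-B and §IV, we change coordinates affinely so that $\pi=\mathcal N(0,I)$, and fix $R\ge1$ with $\|u\|\le R|u|$ for all $u$. For the $\ell_\infty$ norm and coordinate standard deviation $\tau\ge1$, we can take $R=\tau$.

## III. Overview

### A. Certify: From Relocations to Witnesses

**Algorithm 1** Certify: Refuting $\epsilon$-DP.

*Hyper-parameters:* a relocation, sample size $N$, confidence $1-\alpha$.

1. For $i=1,\dots,N$, independently draw $A_i\sim\pi$ and $B_i\sim M(A_i)$. Relocate $(A_i,B_i)$ to obtain $(A_i',s_i)$, and let $k_i=\lceil\|A_i'-A_i\|\rceil$.
2. Split each segment from $A_i$ to $A_i'$ into $k_i$ equal steps. List the witness $(a,a',\{B_i\})$ for every step $a\to a'$.
3. Reject and return the list if $\prod_i\frac12\big(1+e^{s_i-\epsilon k_i}\big)\ge1/\alpha$.

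**Theorem 1** (Soundness)**.** For every $M$ and every relocation, the probability that Alg. 1 rejects although no listed witness has power above $\epsilon$ is at most $\alpha$.

*Proof.* Let $E_i=e^{s_i}m_{B_i}(A_i')/m_{B_i}(A_i)$. Applying Eq. (1) to $f=m_b$ and summing over $b$ gives
$$\mathbb E E_i\le\sum_b\int m_b\,d\pi=1.$$
If no listed witness has power above $\epsilon$, then $m_{B_i}(A_i)\le e^{\epsilon k_i}m_{B_i}(A_i')$, so $e^{s_i-\epsilon k_i}\le E_i$. Rejection then implies $\prod_i\frac12(1+E_i)\ge1/\alpha$. By independence and Markov's inequality, this has probability at most $\alpha$. □

### B. DP-Drift: Searching Relocations

DP-Drift treats the input as a particle, and repeatedly pushes it toward lower density given $B$. A single small push costs a full $\epsilon$ in Alg. 1, because distances are rounded up. The particle therefore has a *layer* $L$: it is either parked ($L=0$) or moving ($L=1$). It pays for the rounding when it starts to move.

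**Parameters.** Given $\epsilon,\gamma,\omega\in(0,1]$ and a small absolute constant $c_0>0$, set

$$\kappa=\frac\omega4,\quad \eta=\frac{\gamma\kappa}{50},\quad \lambda=\frac{\kappa\eta}{8},\quad r=2\sqrt{d/\gamma},\quad \Omega=\{y:|y|\le r\},$$

$$\sigma=\frac{c_0\lambda\eta^2}{R^2r^4},\quad \rho=\sqrt{1-\sigma^2},\quad h=\sigma^3,\quad T=\Big\lceil\frac4{h\eta^2}\Big\rceil .$$

Switches between the layers use the following constants.

| Layer $\ell$ | $p_\ell$ | $\bar p_\ell$ | $j_\ell$ |
|---|---|---|---|
| 0 (parked) | $h\lambda$ | $he^{\epsilon+\kappa}$ | $\epsilon+\kappa$ |
| 1 (moving) | $h$ | $h\lambda e^{\kappa}$ | $\kappa$ |

Each round uses two predictors, $\hat q(y,b)\in[0,1]$ and $\hat g(y,b)\in\mathbb R^d$. Write $\hat q_1=\hat q$ and $\hat q_0=1-\hat q$. Layer $\ell$ is *crowded* if $p_\ell\hat q_\ell>\bar p_\ell\hat q_{1-\ell}$. Since $p_0p_1<\bar p_0\bar p_1$, at most one layer is crowded.

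**Algorithm 2** One Round of DP-Drift.

*Input:* position $a$, layer $L$, output $B$. Predictors are evaluated at $(Y,B)$.

1. Draw $Z\sim\mathcal N(0,I)$. If $L=0$, set $Y=a$ and $X=\rho Y+\sigma Z$. Otherwise, set $X=a$ and $Y=\rho X+\sigma Z$. Let $\zeta=(X-\rho Y)/\sigma$, $v=0$, and $s=0$.
2. *Drift.* If $Y\in\Omega$ and $L=1$, let $u$ maximize $\langle\hat g,u\rangle/\sigma-\epsilon\hat q\|u\|$ over $|u|\le2r$. Set $v=-hu$ and $s=-\langle\zeta,v\rangle/\sigma-|v|^2/(2\sigma^2)$.
3. *Switch.* If $Y\in\Omega$ and some layer $\ell$ is crowded, perform one of the following.
   - If $L\ne\ell$, add $\ln(1-\bar p_\ell)$ to $s$.
   - If $L=\ell$, then with probability $p_\ell$ switch layers and add $j_\ell$ to $s$. Otherwise, add $-\ln(1-p_\ell)$ to $s$.
4. The new position is $Y$ if the particle is now parked, and $X+v$ otherwise.

The full map starts parked at $A$ with score $-\ln(1+\lambda)$. It performs $T$ rounds, adds up their scores, and returns the final position.

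**Lemma 2.** For all predictors, this map is a relocation.

We prove Lem. 2 in App. A. DP-Drift runs Alg. 1 with this relocation.

**Balance.** For training, we track the particle's *balance*. Let $U_0=-\ln(1+\lambda)$, and let round $t$ with score $s$ update it by

$$U_t=U_{t-1}+s-\epsilon\Big(\|v\|+[\text{switch}]\,\|X-Y\|+[\text{switch from layer }0]\Big).$$

The first two terms in parentheses bound the distance traveled in the round. A particle that ever moves must have switched from layer 0. Hence the total score $s_{\rm tot}$ and final position $A'$ satisfy

$$U_T\le s_{\rm tot}-\epsilon\lceil\|A'-A\|\rceil. \tag{2}$$

We boost the potential $\Phi(x)=2\tanh(x/2)$. Its derivative $w=\Phi'$ satisfies $w(0)=1$ and $|w'|\le w\le1$.

**Training.** The rounds are trained in order. To generate an example for round $t$, run $M$ once on $A\sim\pi$, then simulate rounds $1,\dots,t-1$ and Step 1 of round $t$. The features are $(Y,B)$, the label is $(L,L\zeta)$, and the loss is

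$$\mathbb E\Big[w(U_{t-1})\,[Y\in\Omega]\,\big(|L-\hat q|^2+|L\zeta-\hat g|^2\big)\Big]. \tag{3}$$

Thus $\hat q$ is a classifier and $\hat g$ is a denoiser. We call the predictors *accurate* if, in every round, Eq. (3) exceeds its minimum over all functions by at most $\sigma^4$.

This assumption takes the place of the perfect classifier in [2]. It tolerates errors, but concerns polynomially many learning problems. Some such assumption is to be expected, since $M$ could output an encryption of its input.

## IV. Formal Guarantees

**Theorem 2** (Completeness)**.** Let $\epsilon,\gamma,\omega\in(0,1]$ and $\alpha\in(0,1)$. Suppose that $M$ is $\gamma$-far from $(3\epsilon+\omega)$-DP and that the predictors are accurate. Then, with

$$N=\Big\lceil\frac{12800\ln(1/\alpha)}{\gamma\omega^2}\Big\rceil$$

runs in Alg. 1, DP-Drift refutes $\epsilon$-DP with probability at least $1-\alpha$. The number of rounds $T$ and the inverse accuracy $\sigma^{-4}$ are polynomial in $d$, $R$, $1/\gamma$, and $1/\omega$.

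**Corollary 1** (Competitiveness)**.** Let $\epsilon,\omega\in(0,1]$ and $\alpha\in(0,\frac12]$. Suppose that some $\pi$-auditor with $N_0$ runs rejects $M$ with probability at least $2/3$, and rejects each $(3\epsilon+\omega)$-DP algorithm with probability at most $1/3$. Then DP-Drift, with $\gamma=1/(4N_0)$ and accurate predictors, refutes $\epsilon$-DP of $M$ with probability at least $1-\alpha$ using $O(N_0\omega^{-2}\ln(1/\alpha))$ runs after training.

*Proof.* By Lem. 1, $M$ is $\gamma$-far from $(3\epsilon+\omega)$-DP. Apply Thm. 2. □

We prove Thm. 2 in three steps. First, a density whose logarithmic gradient is nearly admissible on average is close to a log-Lipschitz density (§IV-A). Second, this lets us repair $M$ whenever the particles have no profitable move (§IV-B). Third, accurate predictors find the profitable moves (§IV-C).

### A. From Gradients to Global Bounds

Lipschitz constants always refer to $\|\cdot\|$.

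**Theorem 3** (Log-Sobolev Inequality)**.** Let $\pi=\mathcal N(0,I)$ and $\epsilon\ge0$. Let $\Omega$ be any compact convex set with nonempty interior and Euclidean diameter $D$. For every positive $C^1$ function $F$ on $\mathbb R^d$, there is a positive function $G$ on $\mathbb R^d$ such that $\ln G$ is $\epsilon$-Lipschitz, $\int_\Omega G\,d\pi=\int_\Omega F\,d\pi$, and

$$\int_\Omega F\ln\frac FG\,d\pi\le\int_\Omega F\max_{|u|\le D}\Big(\langle\nabla\ln F,u\rangle-\epsilon\|u\|-\frac{|u|^2}2\Big)\,d\pi .$$

The proof is in App. C. The maximum is at most half the squared Euclidean distance from $\nabla\ln F$ to the dual-norm ball of radius $\epsilon$. For $\epsilon=0$, we recover Gross's inequality [3] on convex sets.

### B. Repairing the Algorithm

For families of functions indexed by $b$, write $\|F\|_\Omega=\sum_b\int_\Omega|F_b|\,d\pi$. Let

$$\Psi(z)=\max_{|u|\le2r}\big(\langle z,u\rangle-\epsilon\|u\|\big).$$

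Consider families $P_b\ge0$ and $F_b$, where each $F_b$ is either identically zero or positive and $C^1$. Their *defect* is

$$V(P,F)=\sum_b\int_\Omega\Big(F_b\Psi(\nabla\ln F_b)+(P_b-e^{\epsilon+\kappa}F_b)_++(F_b-e^\kappa P_b)_+\Big)\,d\pi,$$

where the first term is zero if $F_b\equiv0$. All three terms are nonnegative.

**Lemma 3** (Repair)**.** If $\|P-m\|_\Omega\le7\eta$ and $V(P,F)\le\eta^2$, then $\operatorname{dist}(M,M')\le\gamma$ for some $(3\epsilon+\omega)$-DP algorithm $M'$.

*Proof.* Apply Thm. 3 to each nonzero $F_b$ to obtain $G_b$, and let $G_b\equiv0$ otherwise. The third term of the defect gives $\|F\|_\Omega\le e^\kappa(1+7\eta)+\eta^2\le2$. By the first term and Pinsker's inequality on $\Omega\times\mathbb B$,

$$\|F-G\|_\Omega\le\sqrt{2\|F\|_\Omega\,\eta^2}\le2\eta .$$

Let $H_b(a)$ be the point of $[e^{-\kappa}G_b(a),\,e^{\epsilon+\kappa}G_b(a)]$ closest to $m_b(a)$, and let $\Delta(a)=\sum_b|m_b(a)-H_b(a)|$. Since $e^{\epsilon+\kappa}\le4$, the last two terms of the defect give

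$$\int_\Omega\Delta\,d\pi\le\|m-P\|_\Omega+\eta^2+4\|F-G\|_\Omega\le16\eta. \tag{4}$$

By Markov's inequality, $\pi(\Omega)\ge1-\gamma/4$. So Eq. (4) rules out $\Delta\equiv1$, and some $G_b$ is nonzero. The sum $\bar G=\sum_bG_b$ is integrable on $\Omega$. Hence it is finite and positive everywhere, and $\ln\bar G$ is $\epsilon$-Lipschitz.

Call $a$ *good* if $a\in\Omega$ and $\Delta(a)\le\kappa/2$. Define $M'$ by

$$m'_b(a)=\begin{cases}H_b(a)/\sum_{b'}H_{b'}(a)&\text{if $a$ is good,}\\ G_b(a)/\bar G(a)&\text{otherwise.}\end{cases}$$

*Distance.* For good $a$, we have $\mathrm{TV}(M(a),M'(a))\le\Delta(a)$. For all other $a\in\Omega$, we have $1<2\Delta(a)/\kappa$. Thus $\operatorname{dist}(M,M')\le\gamma/4+32\eta/\kappa\le\gamma$.

*Privacy.* If $G_b\equiv0$, then $m'_b\equiv0$. Otherwise, write $m'_b=G_be^{\theta_b}$.

For good $a$, we have $|\ln\sum_bH_b(a)|\le\kappa$, so every $\theta_b(a)$ lies in $[-2\kappa,\epsilon+2\kappa]$. Since $\sum_bm'_b(a)=1$, the value $-\ln\bar G(a)$ lies in this interval too. For all other $a$, we have $\theta_b(a)=-\ln\bar G(a)$.

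Whether two, one, or none of the neighbors $a,a'$ are good, it follows that $|\theta_b(a)-\theta_b(a')|\le(\epsilon+4\kappa)+\epsilon$. The factor $G_b$ contributes another $\epsilon$, for a total of $3\epsilon+\omega$. □

### C. Progress in One Round

Consider the particle after Step 1 of round $t$, and weight every outcome by $w(U_{t-1})$. Let $P^t_b$ and $\lambda F^t_b$ be the weighted densities of $Y$, relative to $\pi$, on the events $\{B=b,L=0\}$ and $\{B=b,L=1\}$. They exist because $Y$ is either $A$ or was obtained by adding Gaussian noise. Let

$$\beta_t=\mathbb E\big[w(U_{t-1})\,[\text{switch in round }t]\big].$$

**Lemma 4** (Progress)**.** Each $F^t_b$ is either identically zero or positive and smooth. If the predictors are accurate and $c_0$ is small enough, then

$$\mathbb E\Phi(U_t)-\mathbb E\Phi(U_{t-1})\ge\frac\kappa2\beta_t+h\lambda V(P^t,F^t)-\frac\lambda T\qquad(t\le T), \tag{5}$$

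$$\|P^{t+1}-P^t\|_\Omega\le6\beta_t+\frac\lambda T\qquad(t<T). \tag{6}$$

We prove Lem. 4 in App. B.

*Proof of Thm. 2.* We first show that

$$\sum_{t=1}^T\Big(\frac\kappa2\beta_t+h\lambda V(P^t,F^t)\Big)\ge4\lambda. \tag{7}$$

*Case I.* If $\sum_t\beta_t>\eta$, then Eq. (7) holds because $\kappa\eta/2=4\lambda$.

*Case II.* Suppose that $\sum_t\beta_t\le\eta$. Initially, $P^1=w(U_0)\,m$ with $1-\lambda\le w(U_0)\le1$. By Eq. (6), every round satisfies $\|P^t-m\|_\Omega\le6\eta+2\lambda\le7\eta$. Since $M$ is $\gamma$-far from $(3\epsilon+\omega)$-DP, Lem. 3 forces $V(P^t,F^t)>\eta^2$ in every round. Eq. (7) follows from $h\eta^2T\ge4$.

Now sum Eq. (5) and use $\Phi(U_0)\ge-\lambda$ to obtain $\mathbb E\Phi(U_T)\ge2\lambda$. We have $2/(1+e^x)=1-\Phi(x)/2$, so Eq. (2) gives

$$\mathbb E\Big[\frac2{1+e^{s_i-\epsilon k_i}}\Big]\le1-\lambda .$$

Apply Markov's inequality to the reciprocal of the product in Alg. 1. The test fails to reject with probability at most $(1-\lambda)^N/\alpha$. This is at most $\alpha$, since $\lambda=\gamma\omega^2/6400$. □

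## V. Comparison to Pair Tests

A *pair test* selects two neighboring inputs by any means. It then decides from $N$ fresh runs on these inputs, using a rule that rejects with probability at most $\alpha$ whenever the two output distributions satisfy the $\epsilon$-DP inequalities. The certification step of [2] is a pair test.

**Theorem 4** (Separation)**.** Fix $0<\epsilon<\epsilon_0\le1$ and $\alpha\in(0,1)$. As $d\to\infty$, algorithm $M_d$ from Ex. 1 satisfies the following.

1. Every witness of power at least $\epsilon$ has $\Pr[M_d(a)\in\mathcal S]\le e^{-\Omega(d)}$. Every pair test refutes $\epsilon$-DP with probability at most $\alpha+Ne^{-\Omega(d)}$.
2. Let $\pi=\mathcal N(0,\tau^2I)$ with $\tau=d^2/\epsilon_0$. For an explicit relocation, Alg. 1 with $N=1$ refutes $\epsilon$-DP with probability $1-o(1)$.

*Proof of Part 1.* By advanced composition [4], $d$ independent $x$-DP releases are jointly $\big(x\sqrt{2d\ln(1/\delta)}+dx(e^x-1),\ \delta\big)$-DP. With $x=\epsilon_0/d$, there is thus a $\delta=e^{-\Omega(d)}$ such that all witnesses satisfy

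$$\Pr[M_d(a)\in\mathcal S]\le e^{\epsilon/2}\Pr[M_d(a')\in\mathcal S]+\delta .$$

Power at least $\epsilon$ then implies $\Pr[M_d(a)\in\mathcal S]\le\delta/(1-e^{-\epsilon/2})$.

Two distributions that satisfy this inequality in both directions can each be changed by at most $\delta$ in total variation so that it holds with $\delta=0$ [5]. The pair test rejects the changed pair with probability at most $\alpha$, and hence the original pair with probability at most $\alpha+N\delta$. □

*Proof of Part 2.* Recover $b$ from the prefix sums. Let $W=d^{3/4}/\epsilon_0$, and use Ex. 2 with

$$a_i'=a_i+d^{-1/4}\max\big(-W,\min(W,a_i-b_i)\big).$$

The Jacobian is $(1+d^{-1/4})^K$, where $K$ counts the coordinates with $|a_i-b_i|<W$. This includes all coordinates whose noise has magnitude below $W-1$. So $K$ dominates a binomial variable with mean $(1-o(1))d^{3/4}$.

Moreover, $\|a'-a\|_\infty\le\sqrt d/\epsilon_0$, which gives $|a'-a|\le\tau/d$ and

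$$\Big|\ln\frac{\pi(a')}{\pi(a)}\Big|\le\frac{|a|}{\tau d}+\frac1{2d^2}.$$

This tends to zero in probability. With probability $1-o(1)$, we therefore have $s\ge(1-o(1))\sqrt d$ and $k\le\sqrt d/\epsilon_0+1$. Hence $s-\epsilon k\to\infty$ in probability. □

By Part 2 and Lem. 1, $M_d$ is $\frac12$-far from $\epsilon$-DP for each fixed $\epsilon<\epsilon_0$ and large $d$. With accurate predictors, DP-Drift thus refutes every fixed level below $\epsilon_0/3$, using a number of runs after training that does not grow with $d$.

## VI. Related Work

### A. Goal: Auditing Differential Privacy

**Fixed Pairs.** StatDP [6], DP-Sniper [2], and later estimators and auditors [7]–[9] analyze the output distributions of selected input pairs. Thm. 4 limits every such method that is valid for arbitrary pairs of distributions.

**Property Testing.** Dixit et al. [10] reduce privacy testing on the hypercube to Lipschitz testing. They need an oracle for output probabilities and enumerate the outputs. Gilbert and McMillan [11] prove that worst-case pure privacy cannot be verified from samples, by a coupling argument of the kind in Lem. 1. They test approximate privacy on random pairs, at a cost linear in $|\mathbb B|$. In contrast, Thm. 2 measures distance to algorithms that are purely private everywhere, and depends on $\mathbb B$ only through the learner.

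**Randomized Inputs.** One-run audits [12], [13] randomize many records and try to guess them. Keinan et al. [14] characterize when the guessing audit of [12] is tight, and show that it often is not. The example in Thm. 4 is close in spirit to the packing bounds of Hardt and Talwar [15]. We are not aware of an earlier audit that is complete for all algorithms under general norm neighborhoods.

### B. Technique: Changes of Measure, Boosting, and Transport

Eq. (1) is an importance-sampling condition. Its multi-round form follows annealed importance sampling [16] and the Jarzynski identity with feedback [17]. Multiplying statistics of mean at most one is standard in testing by betting [18], which was applied to fixed input pairs in [19]. The $\tanh$ potential appears in gradient boosting [20], and the link between denoising and logarithmic gradients is well known [21].

Our proof of Thm. 3 adapts displacement convexity [22] and the transport proofs of log-Sobolev inequalities [23], [24]. The added step is to transport onto the entropy projection, whose log-density is itself a Kantorovich potential. Ferreira Pinto [25] proves a related Poincaré inequality for the distance to monotone functions. The normalization in Lem. 3 costs one $\epsilon$, as in the extension theorem of Borgs et al. [26].

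## VII. Conclusion

Small witness probabilities do not by themselves hide a violation from a black-box auditor. For norm neighborhoods, Gaussian inputs, and $\epsilon\le1$, accurate regression suffices to certify about a third of the privacy loss that any $\pi$-auditor can certify.

We do not know whether the factor three is optimal. Practical training schedules and an extension to $(\epsilon,\delta)$-DP also remain open.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating Noise to Sensitivity in Private Data Analysis," *TCC*, 2006.

[2] B. Bichsel, S. Steffen, I. Bogunovic, and M. Vechev, "DP-Sniper: Black-Box Discovery of Differential Privacy Violations using Classifiers," *IEEE S&P*, 2021.

[3] L. Gross, "Logarithmic Sobolev Inequalities," *Amer. J. Math.*, 1975.

[4] C. Dwork, G. Rothblum, and S. Vadhan, "Boosting and Differential Privacy," *FOCS*, 2010.

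[5] P. Kairouz, S. Oh, and P. Viswanath, "The Composition Theorem for Differential Privacy," *ICML*, 2015.

[6] Z. Ding, Y. Wang, G. Wang, D. Zhang, and D. Kifer, "Detecting Violations of Differential Privacy," *CCS*, 2018.

[7] Ö. Askin, T. Kutta, and H. Dette, "Statistical Quantification of Differential Privacy: A Local Approach," *IEEE S&P*, 2022.

[8] M. Ribero, A. Schrab, and A. Gretton, "Regularized $f$-Divergence Kernel Tests," arXiv:2601.19755, 2026.

[9] "$f$-Differential Privacy Auditing without Distributional Assumptions," arXiv:2612.15603, 2026.

[10] K. Dixit, M. Jha, S. Raskhodnikova, and A. Thakurta, "Testing the Lipschitz Property over Product Distributions with Applications to Data Privacy," *TCC*, 2013.

[11] A. Gilbert and A. McMillan, "Property Testing for Differential Privacy," arXiv:1806.06427, 2018.

[12] T. Steinke, M. Nasr, and M. Jagielski, "Privacy Auditing with One (1) Training Run," *NeurIPS*, 2023.

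[13] S. Mahloujifar, L. Melis, and K. Chaudhuri, "Auditing $f$-Differential Privacy in One Run," arXiv:2410.22235, 2024.

[14] A. Keinan, M. Shenfeld, and K. Ligett, "How Well Can Differential Privacy Be Audited in One Run?" arXiv:2503.07199, 2025.

[15] M. Hardt and K. Talwar, "On the Geometry of Differential Privacy," *STOC*, 2010.

[16] R. Neal, "Annealed Importance Sampling," *Statistics and Computing*, 2001.

[17] T. Sagawa and M. Ueda, "Generalized Jarzynski Equality under Nonequilibrium Feedback Control," *Phys. Rev. Lett.*, 2010.

[18] A. Ramdas, P. Grünwald, V. Vovk, and G. Shafer, "Game-Theoretic Statistics and Safe Anytime-Valid Inference," *Statistical Science*, 2023.

[19] T. González, M. Dulce Rubio, A. Ramdas, and M. Ribero, "Sequentially Auditing Differential Privacy," *NeurIPS*, 2025.

[20] L. Mason, J. Baxter, P. Bartlett, and M. Frean, "Boosting Algorithms as Gradient Descent," *NIPS*, 1999.

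[21] P. Vincent, "A Connection Between Score Matching and Denoising Autoencoders," *Neural Computation*, 2011.

[22] R. McCann, "A Convexity Principle for Interacting Gases," *Adv. Math.*, 1997.

[23] F. Otto and C. Villani, "Generalization of an Inequality by Talagrand and Links with the Logarithmic Sobolev Inequality," *J. Funct. Anal.*, 2000.

[24] D. Cordero-Erausquin, W. Gangbo, and C. Houdré, "Inequalities for Generalized Entropy and Optimal Transportation," *Contemp. Math.*, vol. 353, 2004.

[25] R. Ferreira Pinto Jr., "Directed Isoperimetry and Monotonicity Testing: A Dynamical Approach," arXiv:2404.17882, 2024.

[26] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private Algorithms Can Always Be Extended," arXiv:1810.12518, 2018.

[27] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[28] H. Federer, *Geometric Measure Theory*, Springer, 1969.

## Appendix

### A. Validity of the Relocation

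*Proof of Lem. 2.* Fix $b$. Let $\Lambda$ be the measure on layers and positions that equals $\pi$ on layer 0 and $\lambda\pi$ on layer 1. We claim that one round, with outcomes weighted by $e^s$, maps $\Lambda$ to itself.

After Step 1, both layers carry the same law of $(X,Y)$, namely standard Gaussians with correlation $\rho$. Given $Y=y$, the density of $X$ is that of $\mathcal N(\rho y,\sigma^2I)$, which we denote by $n(x|y)$.

In Step 2, the shift $v$ depends only on $(y,b)$, and $e^s=n(X+v|y)/n(X|y)$. So the weighted law of $X+v$ given $y$ is again $n(\cdot|y)$.

Step 3 does not change $(X+v,Y)$, and its rule depends only on $(y,b,L)$. Layer $\ell$ has mass $\lambda^\ell$, and the table gives $\lambda^\ell p_\ell e^{j_\ell}=\lambda^{1-\ell}\bar p_\ell$. If $\ell$ is crowded, the new weighted masses of layers $\ell$ and $1-\ell$ are

$$\lambda^\ell\,\frac{1-p_\ell}{1-p_\ell}=\lambda^\ell\qquad\text{and}\qquad\lambda^\ell p_\ell e^{j_\ell}+\lambda^{1-\ell}(1-\bar p_\ell)=\lambda^{1-\ell}.$$

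Step 4 takes a marginal in each layer, which returns $\Lambda$.

By induction, $T$ rounds also preserve $\Lambda$. The starting measure, $\pi$ on layer 0, is at most $\Lambda$. So the weighted law of the final position is at most $(1+\lambda)\pi$. The initial score $-\ln(1+\lambda)$ yields Eq. (1). □

### B. Analysis of One Round

*Proof of Lem. 4.* We drop the index $t$, and write $U=U_{t-1}$, $w=w(U)$, and $Q_b=\lambda F_b$. The layer $L$ is the one before Step 3. Let $\mathbb E_*[\,\cdot\,]=\mathbb E[w\,[Y\in\Omega]\,\cdot\,]$.

All implicit constants are absolute. Let $\vartheta=R^2r^4\sigma$. Since $\vartheta hT\le5c_0\lambda$, it suffices to prove Eqs. (5)–(6) with error $O(\vartheta h)$.

**Regression Targets.** The weight $w$ is determined before $Z$ is drawn. Let $\nu_b$ be the weighted law of $X$ on $\{B=b,L=1\}$. Then

$$Q_b(y)=\int k(x,y)\,\nu_b(dx),$$

where $k(x,\cdot)$ is the density of $\mathcal N(\rho x,\sigma^2I)$ relative to $\pi$. So $Q_b$ is identically zero or positive and smooth. Moreover, $\nabla_y\ln k=\rho(x-\rho y)/\sigma^2$.

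The minimizers $(q,g)$ of Eq. (3) are the weighted conditional means of $(L,L\zeta)$. On $\Omega$, they therefore satisfy

$$(P_b+Q_b)\,q=Q_b,\qquad(P_b+Q_b)\,g=\frac\sigma\rho\nabla Q_b. \tag{8}$$

The excess loss is $\mathbb E_*[|q-\hat q|^2+|g-\hat g|^2]$. By accuracy and the Cauchy–Schwarz inequality,

$$\mathbb E_*|q-\hat q|\le\sigma^2,\qquad\mathbb E_*|g-\hat g|\le\sigma^2. \tag{9}$$

**Increments.** Let $I$ indicate a switch. Let $\delta_1$ be the score of Step 2 minus $\epsilon\|v\|$, that is,

$$\delta_1=[Y\in\Omega]\,L\,\Big(h\big(\langle\zeta,u\rangle/\sigma-\epsilon\|u\|\big)-\sigma^4|u|^2/2\Big).$$

Let $\delta_2$ be the score that Step 3 would add if no switch occurred. The balance increases by $\delta_1+\delta_2$ if $I=0$, and by $\kappa+\delta_1-\epsilon\|X-Y\|$ if $I=1$.

We have $\zeta=Z$ if $L=0$, and $\zeta=(\sigma Y-Z)/\rho$ if $L=1$. Also, $X-Y=\sigma\zeta-(1-\rho)Y$. Restricted to $\{Y\in\Omega\}$, the $L^2$ norms of $|\zeta|$, $|X-Y|$, and $\delta_1$ are thus $O(r)$, $O(\sigma r)$, and $O(Rr^2\sigma^2)$.

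Further, $|\delta_2|=O(h)$. Given all earlier randomness, a switch has probability at most $h[Y\in\Omega]$. Hence

$$\mathbb E[\delta_1^2+\delta_2^2]+\mathbb E\big[I\,(|\delta_1|+|\delta_2|+\|X-Y\|)\big]=O(\vartheta h). \tag{10}$$

If $I=0$, then $|\Phi''|\le1$ shows that $\Phi$ increases by at least $w(\delta_1+\delta_2)-\delta_1^2-\delta_2^2$. If $I=1$, it increases by at least $w\kappa/2-|\delta_1|-\|X-Y\|$, because $\Phi$ is 1-Lipschitz and $\Phi(U+\kappa)-\Phi(U)\ge w\kappa e^{-\kappa}$. By Eq. (10),

$$\mathbb E\Phi(U_t)-\mathbb E\Phi(U)\ge\frac\kappa2\beta_t+\mathbb E[w\delta_1]+\mathbb E[w\delta_2]-O(\vartheta h). \tag{11}$$

**Drift.** Since $u$ depends only on $(Y,B)$,

$$\mathbb E[w\delta_1]\ge h\,\mathbb E_*\big[\langle g,u\rangle/\sigma-\epsilon q\|u\|\big]-2r^2\sigma^4 .$$

On $|u|\le2r$, the expression in brackets differs from the objective of Step 2 by at most $2r(|g-\hat g|/\sigma+R|q-\hat q|)$. By Eq. (9), replacing it by its maximum over $u$ changes its weighted mean by $O(\vartheta)$.

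By Eq. (8), this maximum is $q\,\Psi(\nabla\ln Q_B(Y)/\rho)$, or zero if $Q_B\equiv0$. Since $\Psi$ is convex and nonnegative with $\Psi(0)=0$, we have $\Psi(z/\rho)\ge\Psi(z)$. Therefore

$$\mathbb E[w\delta_1]\ge h\lambda\sum_b\int_\Omega F_b\Psi(\nabla\ln F_b)\,d\pi-O(\vartheta h). \tag{12}$$

**Switches.** Let $C_\ell$ indicate that layer $\ell$ is crowded, and let $q_1=q$ and $q_0=1-q$. Expanding the logarithms gives

$$\mathbb E[w\delta_2]=\sum_\ell\mathbb E_*\big[C_\ell\,(p_\ell q_\ell-\bar p_\ell q_{1-\ell})\big]+O(h^2).$$

By the definition of crowding,

$$C_\ell\,(p_\ell q_\ell-\bar p_\ell q_{1-\ell})\ge(p_\ell q_\ell-\bar p_\ell q_{1-\ell})_+-5h|q-\hat q|. \tag{13}$$

Inserting the constants and using Eqs. (8)–(9), we obtain

$$\mathbb E[w\delta_2]\ge h\lambda\sum_b\int_\Omega\Big((P_b-e^{\epsilon+\kappa}F_b)_++(F_b-e^\kappa P_b)_+\Big)\,d\pi-O(\vartheta h).$$

Together with Eqs. (11)–(12), this proves Eq. (5).

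**Parked Density.** We have $\beta_t=\sum_\ell\mathbb E_*[C_\ell p_\ell q_\ell]$. By Eqs. (9) and (13), $\sum_\ell\mathbb E_*[C_\ell\bar p_\ell q_{1-\ell}]\le\beta_t+O(\vartheta h)$. Thus

$$\mathbb E[w|\delta_2|]\le2\beta_t+O(\vartheta h).$$

The weighted measure of parked particles changes in three ways.

- A particle that stays parked keeps its position, and its weight changes by at most $2w|\delta_2|$.
- A particle that leaves removes weight $w$.
- A particle that arrives adds weight at most $e^\kappa w+|\delta_1|+\|X-Y\|$.

By Eq. (10), the total change is at most $2\mathbb E[w|\delta_2|]+2\beta_t+O(\vartheta h)\le6\beta_t+O(\vartheta h)$. This proves Eq. (6). □

### C. The Log-Sobolev Inequality

We use three standard facts.

- **Kantorovich duality** [27, Thm. 5.10]. For a continuous cost $K(x-y)$ between probability measures on a compact set $\Omega$, there are an optimal coupling and a continuous function $\chi$ with the following property. Almost surely, $y$ attains the minimum $\psi(x)=\min_{y\in\Omega}(K(x-y)-\chi(y))$. If $K$ is a norm, the optimal cost is the largest difference of expectations of a 1-Lipschitz function.
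- **Alexandrov's theorem** [27, Thm. 14.25]. A locally semiconcave function has a second-order expansion at almost every point. At such a point, its gradient, restricted to the set where it exists, is differentiable with derivative equal to the Hessian.
- **Area formula** [28, §3.1.8 and §3.2.5]. The change-of-variables formula, with multiplicities, holds for a map on any measurable set on which it is approximately differentiable.

*Proof of Thm. 3.* By scaling, assume that $\mu=F\pi|_\Omega$ is a probability measure.

**Projection.** Let $\varphi$ maximize

$$\int\varphi\,d\mu-\ln\int_\Omega e^\varphi\,d\pi$$

over the $\epsilon$-Lipschitz functions on $\Omega$. The objective is unchanged by adding constants, so a maximizer exists by the Arzelà–Ascoli theorem. Normalize it so that $\nu=e^\varphi\pi|_\Omega$ is a probability measure. Extend $\varphi$ to an $\epsilon$-Lipschitz function on $\mathbb R^d$, and set $G=e^\varphi$.

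Differentiating the objective toward any other $\epsilon$-Lipschitz function $\varphi'$ gives $\int(\varphi'-\varphi)\,d(\mu-\nu)\le0$. By duality, $\int\varphi\,d(\mu-\nu)=\epsilon W_1$, where $W_1$ is the optimal cost of transporting $\mu$ to $\nu$ under $\|\cdot\|$. Hence

$$\int\ln\frac FG\,d\mu=\int\ln F\,d\mu-\int\ln G\,d\nu-\epsilon W_1. \tag{14}$$

**Transport Map.** Fix $\iota>0$. By mollifying the norm and adding a small multiple of $|\cdot|^2$, we obtain a smooth, strongly convex function $K$ that is within $\iota$ of $\|\cdot\|$ on $\Omega-\Omega$. Take the optimal coupling of $\mu$ and $\nu$ and the function $\psi$ for this cost. As a minimum of functions with locally uniformly bounded Hessians, $\psi$ is locally semiconcave.

Let $E\subseteq\Omega$ be a set of full measure on which Alexandrov's theorem applies. If $x\in E$ and $y$ attains $\psi(x)$, then $K(\cdot-y)-\psi$ has a minimum at $x$. So

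$$\nabla K(x-y)=\nabla\psi(x),\qquad D^2K(x-y)\succeq D^2\psi(x).$$

Since $\nabla K$ is a diffeomorphism, $y=y(x)$ is unique, and this map pushes $\mu$ to $\nu$. Its derivative

$$Dy=(D^2K)^{-1}(D^2K-D^2\psi)$$

is the product of a positive definite and a positive semidefinite matrix. It therefore has real, nonnegative eigenvalues.

Let $u(x)=x-y(x)$. Then $|u|\le D$, and optimality for $K$ gives

$$\int\|u\|\,d\mu\le W_1+2\iota. \tag{15}$$

Let $f=F\pi$ and $g=G\pi$ denote the Lebesgue densities. For every measurable $E'\subseteq E$, the area formula gives

$$\int_{E'}g(y(x))\det Dy\,dx\ge\nu(y(E'))\ge\mu(E').$$

Thus $\det Dy\ge f(x)/g(y(x))$ almost everywhere.

**Interpolation.** For $t\in(0,1)$, the map $y_t(x)=x-tu(x)$ takes values in $\Omega$. We claim that it is injective on $E$. Suppose that $y_t(x)=y_t(x')$, and write $u=u(x)$ and $u'=u(x')$. Since $y(x)$ and $y(x')$ attain their minima,

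$$\begin{aligned}K(u)+K(u')&\le K(x-y(x'))+K(x'-y(x))\\&=K\big(tu+(1-t)u'\big)+K\big(tu'+(1-t)u\big).\end{aligned}$$

Strict convexity forces $u=u'$, and hence $x=x'$.

The area formula now gives $\int_Ef(y_t)\det Dy_t\,dx\le1$. Applying $1-t+tz\ge z^t$ to each eigenvalue $z$ of $Dy$ gives $\det Dy_t\ge(\det Dy)^t$. By Jensen's inequality,

$$\int\ln\frac{f(x-tu)}{f(x)}\,d\mu+t\int\ln\frac{f(x)}{g(y(x))}\,d\mu\le0 .$$

The function $\ln f$ is $C^1$ and $\Omega$ is compact, so we may divide by $t$ and let $t\to0$:

$$\int\ln\frac{f(x)}{g(y(x))}\,d\mu\le\int\langle\nabla\ln f,u\rangle\,d\mu .$$

Substituting $\nabla\ln f=\nabla\ln F-x$ and $\ln\frac{\pi(x)}{\pi(x-u)}=-\langle x,u\rangle+\frac{|u|^2}2$ yields

$$\int\ln F\,d\mu-\int\ln G\,d\nu\le\int\Big(\langle\nabla\ln F,u\rangle-\frac{|u|^2}2\Big)\,d\mu .$$

Combining this with Eqs. (14)–(15), we conclude that

$$\int\ln\frac FG\,d\mu\le\int\Big(\langle\nabla\ln F,u\rangle-\epsilon\|u\|-\frac{|u|^2}2\Big)\,d\mu+2\epsilon\iota .$$

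Bound the integrand by its maximum over $|u|\le D$. Since $G$ does not depend on $\iota$, letting $\iota\to0$ completes the proof. □
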